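# Identifiability and estimation for the variance-gamma ratio distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one observes only the ratio $X/Y$ of two independent variance-gamma random variables with zero location parameter. We show that its law determines the laws of $X$ and $Y$ up to a common non-zero multiplier, and we prove a corresponding unique factorisation theorem for all finite products and quotients of such variables. On compact parameter sets, the Kolmogorov, total variation and Hellinger distances between two ratio distributions are found explicitly, up to constant factors. If the set has an interior point at which both $X$ and $Y$ are symmetric, then the minimax rates from $N$ observations are $N^{-1/2}$ for the shape parameters, $N^{-1/4}$ for the relative scale, and $N^{-1/8}$ for the absolute value of either normalised skewness parameter. For a product of $p$ independent ratios with common shape parameters, the last two rates become $N^{-1/(2p+2)}$ and $N^{-1/(4p+4)}$.

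**AMS 2020 Subject Classification:** Primary 60E05; 62E10; 62C20

## 1 Introduction

For $m>-1/2$ and $0\le|\beta|<\alpha$, the variance-gamma (VG) distribution with zero location parameter, denoted by $\mathrm{VG}(m,\alpha,\beta,0)$, is the law with probability density function (PDF)
$$f(z)=\frac{(\alpha^2-\beta^2)^{m+1/2}}{\sqrt\pi\,(2\alpha)^m\,\Gamma(m+1/2)}\,e^{\beta z}|z|^mK_m(\alpha|z|),\qquad z\in\mathbb R.\tag{1.1}$$
The modified Bessel function $K_m$ is recalled in Appendix A, and the distribution and its applications are surveyed in [2]. Every VG variable in this paper has zero location parameter. We call $r=\beta/\alpha\in(-1,1)$ the *normalised skewness*.

Take independent $X\sim\mathrm{VG}(m,\alpha_1,\beta_1,0)$ and $Y\sim\mathrm{VG}(n,\alpha_2,\beta_2,0)$. The PDF of $X/Y$ was found by [11] in the symmetric case with $m,n>1$. Gaunt and Li [5] obtained it for all parameter values, motivated by the skewness seen in financial returns. Exact distributions have since been derived for products of any number of VG variables [6] and for ratios of products of independent centred normal variables [7].

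These works pass from the factors to the ratio or product. The converse question appears not to have been considered: *what does the ratio reveal about $X$ and $Y$, and in particular, can one tell which of them is skewed?* The known formulas do not make the answer apparent. The PDF in [5] is a double series of hypergeometric functions. It is symmetric as soon as one of $\beta_1,\beta_2$ vanishes, and when $m,n>0$ its orders at zero and infinity do not depend on the parameters.

We show in Theorem 2.1 that the ratio determines everything except a common multiplier of $X$ and $Y$. The proof rests on the fact that the non-real zeros of the Mellin transform of $|X|$ lie on the line $\operatorname{Re}s=-m-1/2$.

Recovery is nevertheless slow near the symmetric case. Theorem 2.4 gives the distance between any two ratio distributions in a compact parameter set, up to constant factors. It shows that moving a small skewness $r$ from the numerator to the denominator, with a suitable change of scale, alters the law by only order $r^4$. This leads to the minimax rate $N^{-1/8}$ in Corollary 2.5. Products of ratios with common shape parameters are treated in Theorem 2.9. Corollary 2.10 shows that the rate $N^{-1/8}$ also holds for the ratio of two products of correlated standard normal variables, where only the two correlations are unknown.

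Slow rates caused by singular Fisher information were studied in general by [12]. Hallin and Ley [8] showed that $N^{-1/8}$ is the worst rate for univariate skew-symmetric families, where it requires a Gaussian kernel. The cause here is different, being an approximate symmetry that exchanges two skewness parameters. Our compactness argument follows a strategy used for finite mixtures by [1, 9], and our use of interpolation and power sums is related to the moment comparisons of [14]. Locating zeros through a Sturm–Liouville problem is a classical device; see, for example, [10].

## 2 Recovering the numerator and the denominator

### 2.1 Identifiability

Let $X_i\sim\mathrm{VG}(m_i,\alpha_{1i},\beta_{1i},0)$, $1\le i\le p$, and $Y_j\sim\mathrm{VG}(n_j,\alpha_{2j},\beta_{2j},0)$, $1\le j\le q$, be independent, with normalised skewnesses $r_{1i}$ and $r_{2j}$. Put
$$Z=\frac{X_1\cdots X_p}{Y_1\cdots Y_q},\quad \lambda=\frac{\prod_j\alpha_{2j}}{\prod_i\alpha_{1i}},\quad x_i=r_{1i}^2,\quad y_j=r_{2j}^2,\quad \Pi=\prod_ir_{1i}\prod_jr_{2j}.\tag{2.1}$$
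The indices $i,j$ are dropped when $p=q=1$.

**Theorem 2.1.** *The law of $|Z|$ determines $p$, $q$, $\lambda$ and the multisets $\{(m_i,x_i)\}$ and $\{(n_j,y_j)\}$. Two variables of the form (2.1) have the same law if and only if they agree in these data and in $\Pi$.*

*In particular, if $(X,Y)$ and $(\tilde X,\tilde Y)$ are pairs of independent VG variables, then $X/Y\overset{d}{=}\tilde X/\tilde Y$ if and only if $(\tilde X,\tilde Y)\overset{d}{=}(cX,cY)$ for some real $c\neq0$.*

**Remark 2.2.** Some restriction on the class of factors is necessary, since $X/Y=Y^{-1}/X^{-1}$. Taking $q=0$ in the theorem settles identifiability for the VG product distribution of [6].

We start from the moment formula of [4], continued analytically in the order. If $V\sim\mathrm{VG}(m,1,r,0)$ and $\operatorname{Re}s>-\min\{1,2m+1\}$, then $\mathbb E|V|^s=G_m(s)H_m(s,r^2)$, where, with $a=m+1/2$,
$$G_m(s)=\frac{2^s\,\Gamma(\frac{s+1}2)\Gamma(a+\frac s2)}{\sqrt\pi\,\Gamma(a)},\qquad H_m(s,x)=(1-x)^a\,{}_2F_1\Big(\frac{s+1}2,a+\frac s2;\frac12;x\Big).$$
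The function $H_m(\cdot,x)$ is entire, and $H_m(s,0)=1$. Thus $\mathbb E|Z|^s$ extends to the meromorphic function
$$\mathcal M(s)=\lambda^s\prod_{i=1}^pG_{m_i}(s)H_{m_i}(s,x_i)\prod_{j=1}^qG_{n_j}(-s)H_{n_j}(-s,y_j).\tag{2.2}$$

**Lemma 2.3.** *Let $m>-1/2$, $a=m+1/2$ and $0<\xi<1$.*

1. *Every zero of $H_m(\cdot,\xi)$ lies on the line $\operatorname{Re}s=-a$ or in the real interval $(-2a,0)$.*
2. *For each finite set $\mathcal S\subset[0,\xi)$ there is a non-real $s_0$ such that $H_m(s_0,\xi)=0$, $\partial_xH_m(s_0,\xi)\ne0$, and $H_m(s_0,x)\neq0$ for all $x\in\mathcal S$.*

*Proof.* Put $\kappa=s+a$. The first transformation in (A.2) gives
$$H_m(s,\tanh^2t)=(\cosh t)^{s-a}\psi_\kappa(t),$$
where
$$\psi_\kappa(t)=(\cosh t)^{1-a}\,{}_2F_1\Big(\frac{1-a+\kappa}2,\frac{1-a-\kappa}2;\frac12;-\sinh^2t\Big).$$
By (A.3),
$$\psi_\kappa''=\big(\kappa^2-a(a-1)\operatorname{sech}^2t\big)\psi_\kappa,\qquad\psi_\kappa(0)=1,\quad\psi_\kappa'(0)=0.\tag{2.3}$$
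Let $\theta>0$ satisfy $\tanh^2\theta=\xi$. If $\psi_\kappa(\theta)=0$, then multiplying (2.3) by $\overline{\psi_\kappa}$ and integrating by parts gives
$$\kappa^2\int_0^\theta|\psi_\kappa|^2\,dt=-\int_0^\theta|\psi_\kappa'|^2\,dt+a(a-1)\int_0^\theta|\psi_\kappa|^2\operatorname{sech}^2t\,dt.$$
Hence $\kappa^2$ is real and $\kappa^2\le\max\{0,a^2-a\}<a^2$. This proves part 1.

For $\omega>0$, the function $\psi_{\mathrm i\omega}$ is real and satisfies
$$\psi_{\mathrm i\omega}(t)=\cos(\omega t)-\frac{a(a-1)}\omega\int_0^t\sin(\omega(t-u))\,\psi_{\mathrm i\omega}(u)\operatorname{sech}^2u\,du.$$
Gronwall's inequality gives $\psi_{\mathrm i\omega}(t)=\cos(\omega t)+O(1/\omega)$ uniformly in $t\ge0$. By the intermediate value theorem, there are numbers $\omega_k=(2k+\frac12)\pi/\theta+o(1)$, as $k\to\infty$, with $\psi_{\mathrm i\omega_k}(\theta)=0$.

Consider the finitely many $t\in[0,\theta)$ with $\tanh^2t\in\mathcal S$. By Dirichlet's simultaneous approximation theorem, we can let $k\to\infty$ along a sequence on which $kt/\theta\to0$ modulo $1$ for all these $t$. Then
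$$\psi_{\mathrm i\omega_k}(t)\to\cos\Big(\frac{\pi t}{2\theta}\Big)>0.$$
Take $s_0=-a+\mathrm i\omega_k$ for a large $k$ in this sequence. Finally, $\partial_xH_m(s_0,\xi)\neq0$, because a non-trivial solution of (2.3) cannot vanish together with its derivative. $\square$

*Proof of Theorem 2.1.* Suppose that two expressions of the form (2.2) are equal. Cancel the numerator factors with the same pair $(m_i,x_i)$ and the denominator factors with the same pair $(n_j,y_j)$.

Suppose that a skewed factor remains. On replacing $s$ by $-s$ if necessary, we may assume that it is a numerator factor, with shape $m$ say. Among the remaining numerator factors of shape $m$ in both expressions, let $\xi>0$ be the largest value of $x_i$, and let $\mathcal S$ be the set of smaller values. The pair $(m,\xi)$ now occurs in only one expression, and that expression vanishes at the point $s_0$ of Lemma 2.3.

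The other expression does not vanish at $s_0$. Its gamma factors are finite and non-zero off the real axis. Its numerator factors of shape $m$ are non-zero by the choice of $s_0$. All its other factors have their non-real zeros on different vertical lines. This is a contradiction.

Only $\lambda^s$ and gamma factors therefore remain. Counted with multiplicity, their poles on the negative axis form the progressions $-1,-3,\ldots$ and $-2m_i-1,-2m_i-3,\ldots$, one pair for each remaining $i$. Repeatedly removing the progression that starts at the rightmost pole recovers all the starting points. These determine the number of remaining numerator factors and their shapes. The positive poles do the same for the denominator, and then $\lambda$ is determined.

By (1.1), $\mathbb E[\operatorname{sgn}V]$ has the sign of $r$. So $\mathbb E[\operatorname{sgn}Z]$ has the sign of $\Pi$, and the law of $Z$ determines $\Pi$.

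Conversely, multiplication by $c\neq0$ sends $\mathrm{VG}(m,\alpha,\beta,0)$ to $\mathrm{VG}(m,\alpha/|c|,\beta/c,0)$. For given normalised skewnesses, the scales therefore enter only through $\lambda$. Reversing the signs of an even number of skewnesses, some of which may be zero, leaves the law of $Z$ unchanged. Any two sign patterns with the same $\Pi$ are related in this way. $\square$

### 2.2 Distances between ratio distributions, and minimax rates

The law of $Z=X/Y$ depends on
$$\vartheta=(m,n,\lambda,r_1,r_2)\in\Theta=(-1/2,\infty)^2\times(0,\infty)\times(-1,1)^2.$$
For two parameter points, we write $\Delta T=T(\vartheta)-T(\tilde\vartheta)$. The Kolmogorov, total variation and Hellinger distances between the corresponding laws are denoted by $d_K$, $d_{TV}$ and $d_H$, where $d_H^2=\int(f^{1/2}-\tilde f^{1/2})^2$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. Define
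$$\tau=\log\lambda+(m+1)r_1^2-(n+1)r_2^2$$
and
$$D=|\Delta m|+|\Delta n|+|\Delta\tau|+|\Delta(r_1^2+r_2^2)|+|\Delta(r_1r_2)|+|\Delta(r_1^4-r_2^4)|.$$

**Theorem 2.4.** *For every compact $\mathcal K\subset\Theta$ there are $c,C>0$ such that, for all $\vartheta,\tilde\vartheta\in\mathcal K$,*
$$cD\le d_K\le d_{TV}\le d_H\le CD.$$

The minimax risk for a function $T$ of the parameter is
$$\mathcal R_N(T)=\inf_{\hat T}\sup_{\vartheta\in\mathcal K}\mathbb E_\vartheta\|\hat T-T(\vartheta)\|,$$
where the infimum is over estimators based on $N$ independent copies of $Z$.

**Corollary 2.5.** *Let $\mathcal K\subset\Theta$ be compact, with an interior point at which $r_1=r_2=0$. Then, as $N\to\infty$:*

1. *$\mathcal R_N(T)\asymp N^{-1/2}$ for $T=m$, $n$, $r_1^2+r_2^2$ and $r_1r_2$.*
2. *$\mathcal R_N(T)\asymp N^{-1/4}$ for $T=\lambda$, $\max\{|r_1|,|r_2|\}$ and $\min\{|r_1|,|r_2|\}$.*
3. *$\mathcal R_N(T)\asymp N^{-1/8}$ for $T=|r_1|$ and $|r_2|$.*

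*Parts 2 and 3 remain true if $m$ and $n$ are known to take their values at that interior point. A minimum Kolmogorov distance estimator attains all these rates. With $\mathbf r=(r_1,r_2)$, it also satisfies*
$$\mathbb E_\vartheta\Big[\min_\pm\|\hat{\mathbf r}\pm\mathbf r\|\Big]\le C\min\big\{N^{-1/8},\,N^{-1/2}\|\mathbf r\|^{-3}\big\},\qquad\vartheta\in\mathcal K.\tag{2.4}$$

**Remark 2.6.** Near that interior point, a law with $\mathbf r=(r,0)$ is at distance $\asymp r^2$ from the subfamily $r_1=r_2=0$, but at distance $\asymp r^4$ from the subfamily $r_1=0$. Detecting the skewness thus takes order $r^{-4}$ observations, whereas attributing it to the numerator takes order $r^{-8}$.

The asymmetric Laplace case $m=1/2$ shows why. There, $\log|X|$ is distributed as a constant plus $\log E+\theta S$. Here $E$ is standard exponential, $\theta=\operatorname{artanh}r$, and $S$ is an independent random sign with mean $r$. A change of scale absorbs the mean of $\theta S$. Its even cumulants are the same whether it is added to or subtracted from $\log|Z|$. The first cumulant to distinguish the two cases is the third, which is asymptotic to $-2r^4$.

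The proofs use two auxiliary results. With Section 2.3 in mind, we give them for the *balanced model*, by which we mean (2.1) with $p=q$, all $m_i=m$ and all $n_j=n$. Its parameter is $\vartheta=(m,n,\lambda,(r_{1i}),(r_{2i}))$. Set $S_k(x)=\sum_ix_i^k$ and
$$\tau=\log\lambda+(m+1)S_1(x)-(n+1)S_1(y),\quad w=S_1(x)+S_1(y),\quad\eta=(m,n,\tau,x,y).$$

**Lemma 2.7.** *Fix a point $\eta_0$ of the balanced model, with shapes $m_0,n_0$. Put $A=\min\{1,2m_0+1\}$, $B=\min\{1,2n_0+1\}$ and $W(u)=\min\{e^{Au},e^{-Bu}\}$. There are functions $g_0(u;\eta)$ and $g_1(u;\eta)$, smooth in $\eta$ on a neighbourhood of $\eta_0$ in $\mathbb R^{2p+3}$, with the following properties.*

1. *Each $\eta$-derivative of $g_0$ or $g_1$, of any fixed order including zero, is bounded in modulus by $CW(u)^{3/4}$.*
2. *For every parameter point whose $\eta$ lies in this neighbourhood, and almost every $u$,*
$$e^uf_Z(\pm e^u)=\tfrac12\big(g_0(u;\eta)\pm\Pi g_1(u;\eta)\big)\ge cW(u)^{5/4}.$$

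*Consequently, for two such parameter points,*
$$|\Delta g_0|+|\Delta(\Pi g_1)|\le\varepsilon W^{3/4}\quad\text{implies}\quad d_H\le C\varepsilon.\tag{2.5}$$

*Proof.* Let $h_0(z,x)=\cosh(z\sqrt x)$ and $h_1(z,x)=\sinh(z\sqrt x)/\sqrt x$. These functions are entire, and $|h_j|\le|z|^je^{|z|\sqrt{|x|}}$. Put
$$I_j(s;m,x)=\frac{2^{1-m}(1-x)^{m+1/2}}{\sqrt\pi\,\Gamma(m+1/2)}\int_0^\infty z^{s+m}K_m(z)h_j(z,x)\,dz.$$
For $V\sim\mathrm{VG}(m,1,r,0)$, formula (1.1) gives $\mathbb E|V|^s=I_0(s;m,r^2)$ and $\mathbb E[\operatorname{sgn}(V)|V|^s]=rI_1(s;m,r^2)$.

Given $x_0\in[0,1)$, choose $\phi\in(0,\pi/2)$ with $\cos\phi>\sqrt{x_0}$. Let $(m,x)$ lie in a small complex neighbourhood of $(m_0,x_0)$, and let $-3A/4\le\operatorname{Re}s\le1$. By (A.1), we may rotate the path of integration to the ray $\arg z=\phi\operatorname{sgn}(\operatorname{Im}s)$. This gives $|I_j|\le Ce^{-\phi|\operatorname{Im}s|}$. On a smaller neighbourhood, Cauchy's estimates give the same bound for each derivative in $(m,x)$. The denominator factors are treated in the same way.

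For real $\eta$ near $\eta_0$, regard $\lambda$ as a function of $\eta$ and define
$$\mathcal M_j(s;\eta)=\lambda^s\prod_{i=1}^pI_j(s;m,x_i)I_j(-s;n,y_i),\qquad g_j(u;\eta)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=0}\mathcal M_j(s;\eta)e^{-su}\,ds.\tag{2.6}$$
At parameter points, $\mathcal M_0=\mathcal M$ and $\Pi\mathcal M_1(s)=\mathbb E[\operatorname{sgn}(Z)|Z|^s]$, so Fourier inversion gives the identity in part 2. For part 1, differentiate under the integral sign and move the line to $\operatorname{Re}s=3B/4$ if $u\geq0$, or to $\operatorname{Re}s=-3A/4$ if $u<0$.

For the lower bound, let $0<z\le1$. Restricting the integral that defines $K_m(z)$ to $\log(1/z)\le t\le\log(1/z)+1$ shows that $K_m(z)\ge\frac12e^{-e}z^{-|m|}$. Write $Z=VU$ with $V=\alpha_{11}X_1$. Then $U$ is independent of $V$, and $\mathbb P(1\le|U|\le2)$ is locally bounded away from zero. Hence
$$f_Z(z)=\mathbb E\big[|U|^{-1}f_V(z/U)\big]\ge c|z|^{\min\{0,2m\}},\qquad0<|z|\le1.$$
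This proves the bound for $u\le0$, once the neighbourhood is small enough that $\min\{1,2m+1\}\le5A/4$. Applying the argument to $1/Z$ covers $u\ge0$.

Finally, (2.5) follows from $d_H^2\le\int(f-\tilde f)^2/f$ and the integrability of $W^{1/4}$. $\square$

We next expand the Mellin transform in the skewnesses. For imaginary $s$ and $0\le x<1$, Lemma 2.3 allows us to define $L_m(s,x)=\log H_m(s,x)$ continuously, with $L_m(s,0)=0$. Write its Taylor series at $x=0$ as $\sum_{k\ge1}P_{k,m}(s)x^k$. The coefficients are polynomials, and $P_{1,m}(s)=s^2/2+(m+1)s$. We claim that
$$P_{k,m}(s)=b_k\big(s^{2k}+k(2m+1)s^{2k-1}\big)+\text{lower powers of }s,\qquad k\ge2,\tag{2.7}$$
where $b_k\ne0$ does not depend on $m$.

Indeed, the coefficient of $x^k$ in $H_m$ has leading term $s^{2k}/(2k)!$. So $P_{k,m}$ has degree at most $2k$, and its coefficient $b_k$ of $s^{2k}$ is the coefficient of $z^{2k}$ in $\log\cosh z$. This is a non-zero multiple of the Bernoulli number $B_{2k}$, and so is non-zero. The second transformation in (A.2) gives $H_m(s,x)=(1-x)^{-s-a}H_m(-2a-s,x)$. The odd part of $P_{k,m}$, as a polynomial in $s+a$, is therefore linear, and (2.7) follows.

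Define the analytic function $R_m$ by $L_m(s,x)=xP_{1,m}(s)+x^2R_m(s,x)$. In the balanced model, (2.2) becomes
$$\log\mathcal M(s)=\tau s+\frac w2s^2+p\log G_m(s)+p\log G_n(-s)+\sum_ix_i^2R_m(s,x_i)+\sum_iy_i^2R_n(-s,y_i).\tag{2.8}$$
To first order in $(x,y)$, the skewnesses enter only through $\tau$ and $w$. The next result shows that no further cancellation occurs among their power sums.

**Proposition 2.8.** *For two parameter points of the balanced model, put*
$$D_0=|\Delta m|+|\Delta n|+|\Delta\tau|+|\Delta w|+\sum_{k=2}^{2p+1}\big(|\Delta S_k(x)|+|\Delta S_k(y)|\big)$$
*and $\delta=\big(\int_0^1|\Delta\mathcal M(\mathrm it)|^2\,dt\big)^{1/2}$. Then $D_0\le C\delta$ on every compact parameter set.*

*Proof.* Suppose not, and take a sequence of pairs with $D_0>0$ and $\delta/D_0\to0$. We suppress the sequence index and arrange each of $x,y,\tilde x,\tilde y$ in increasing order. Along a subsequence, both parameter points converge. Since $\delta\to0$, the two limits have the same $\mathcal M$, and hence the same $\eta$ by Theorem 2.1. It follows that $\Delta\log\mathcal M(\mathrm it)\to0$ uniformly on $[0,1]$. As $|\mathcal M(\mathrm it)|$ is bounded away from zero there,
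$$\Delta\log\mathcal M(\mathrm it)/D_0\to0\quad\text{in }L^2(0,1).\tag{2.9}$$

*Step 1: passing to the limit.* Along a further subsequence, each difference appearing in $D_0$, divided by $D_0$, converges. Denote the first four limits by $\dot m,\dot n,\dot\tau,\dot w$. Consider the functional
$$h\mapsto D_0^{-1}\sum_i\big(x_i^2h(x_i)-\tilde x_i^2h(\tilde x_i)\big).$$
It sends $t^{k-2}$ to $\Delta S_k(x)/D_0$, so it converges on polynomials of degree less than $2p$. Its value at a smooth $h$ equals its value at the Hermite interpolation polynomial of $h$ at the $2p$ nodes $x_i,\tilde x_i$, counted with multiplicity. By Newton's divided difference formula, this polynomial depends continuously on the nodes and on $h\in C^{2p-1}$.

The functionals therefore converge to a functional $\Lambda_1$, also when they are applied to a sequence of functions converging in $C^{2p-1}$. Moreover, $\Lambda_1h$ is a finite linear combination of derivatives $h^{(j)}(\xi)$, $j\geq0$, at the limiting nodes $\xi$. Define $\Lambda_2$ in the same way from $y,\tilde y$. By the definition of $D_0$,
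$$(\dot m,\dot n,\dot\tau,\dot w,\Lambda_1,\Lambda_2)\neq0.\tag{2.10}$$

From now on, $m,n,x,y$ denote the limiting values. By (2.8) and (2.9), for $s\in\mathrm i[0,1]$,
$$\dot\tau s+\frac{\dot w}2s^2+\dot mQ_1(s)+\dot nQ_2(-s)+\Lambda_1R_m(s,\cdot)+\Lambda_2R_n(-s,\cdot)=0.\tag{2.11}$$
Here
$$Q_1(s)=p\,\partial_m\log G_m(s)+\sum_ix_i^2\,\partial_mR_m(s,x_i),$$
and $Q_2$ is the same expression with $(n,y)$ in place of $(m,x)$.

After one differentiation in $s$, every term of (2.11) extends meromorphically to $\mathbb C$, and the identity persists. Terms coming from $R_m$ at a node $\xi>0$ have poles only at the zeros of $H_m(\cdot,\xi)$. Terms at the node $0$ are polynomials. By Lemma 2.3, the terms from the denominator have no poles in $\operatorname{Re}s\le0$.

*Step 2: the shape parameters.* The function $\partial_s\partial_m\log G_m(s)$ has a pole at $s=-2m-1$. By Lemma 2.3, no $H_m(\cdot,\xi)$ vanishes there, so no other term can cancel this pole. Hence $\dot m=0$. Likewise $\dot n=0$.

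*Step 3: positive nodes.* Suppose that $\Lambda_1$ has a non-zero term at a positive node. Let $\xi$ be the largest such node, and let $j$ be the highest order of derivative occurring at $\xi$. Apply part 2 of Lemma 2.3, with $\mathcal S$ the set of smaller nodes. Let $\ell$ be the multiplicity of $s_0$ as a zero of $H_m(\cdot,\xi)$.

For $k\geq1$, the derivative $\partial_x^kL_m$ equals $(-1)^{k-1}(k-1)!\,(\partial_xH_m/H_m)^k$ plus terms with lower powers of $H_m$ in the denominator. Since $\partial_xH_m(s_0,\xi)\ne0$, the function $\partial_s\partial_x^kL_m(s,\xi)$ has a pole of exact order $k\ell+1$ at $s_0$. This also holds for $k=0$. By Leibniz's rule, the same is true of $\partial_s\partial_x^kR_m(s,\xi)$.

The terms at smaller nodes are holomorphic at $s_0$, so the pole of order $j\ell+1$ cannot cancel. This contradiction shows that $\Lambda_1$ involves only derivatives at $0$. The same argument applies to $\Lambda_2$.

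*Step 4: the node zero.* Equation (2.11) is now a finite polynomial identity
$$\dot\tau s+\frac{\dot w}2s^2+\sum_{k\ge2}\big(c_{1k}P_{k,m}(s)+c_{2k}P_{k,n}(-s)\big)=0,$$
where $c_{lk}=\Lambda_l(t^{k-2})$. Suppose that $k$ is the largest index with $(c_{1k},c_{2k})\neq(0,0)$. By (2.7), the coefficients of $s^{2k}$ and $s^{2k-1}$ give
$$c_{1k}+c_{2k}=0,\qquad(2m+1)c_{1k}-(2n+1)c_{2k}=0.$$
Since $m+n+1>0$, these equations force $c_{1k}=c_{2k}=0$. Thus $\Lambda_1=\Lambda_2=0$, and then $\dot\tau=\dot w=0$. This contradicts (2.10). $\square$

*Proof of Theorem 2.4.* The two middle inequalities hold for all distributions. Put $v=x-y$, so that $r_1^4-r_2^4=wv$ and $|v|,|\Pi|\le w\le2$. Write $D=D_1+|\Delta\Pi|$, and note that $D_1\le D_0$. The identity $(w+\tilde w)\Delta v=2\Delta(wv)-(v+\tilde v)\Delta w$ gives
$$(w+\tilde w)|\Delta v|\le2D_1.\tag{2.12}$$

If one of the outer inequalities failed, there would be a convergent sequence of pairs along which $d_K/D\to0$ or $D/d_H\to0$. In the first case the two limits have the same law. In the second they have the same $(m,n,\tau,w,wv)$. In both cases they have the same $\eta$, by Theorem 2.1 and by $|v|\le w$ respectively. It is therefore enough to prove the inequalities when $\eta$ and $\tilde\eta$ lie in a small box, in the coordinates $(m,n,\tau,w,v)$, about an arbitrary point $\eta_0$.

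By (2.6) and (2.8), $\partial_vg_0=0$ whenever $w=v=0$. Hence, on the box,
$$|\partial_vg_0|\le C(|w|+|v|)W^{3/4}.$$
If $w=0$ at $\eta_0$, this follows from Lemma 2.7 and the mean value theorem. Otherwise $w$ is bounded away from zero on a small box, and Lemma 2.7 gives it directly.

Now change $v$ to $\tilde v$, and then change the other coordinates. Using (2.12), we obtain
$$|\Delta g_0|\le CD_1W^{3/4}.\tag{2.13}$$
Since $|\Pi|\le w$, Lemma 2.7 and (2.12) also give
$$|\Delta(\Pi g_1)|\le|\Pi||\Delta g_1|+|\Delta\Pi||\tilde g_1|\le CDW^{3/4}.$$
By (2.5), $d_H\le CD$.

For the lower bound, let $F$ be the distribution function of $\log|Z|$. We have $|\Delta F|\le2d_K$. Integrating (2.13) over the appropriate tail gives $|\Delta F|\le CD_1W^{3/4}$. Therefore $|\Delta F|\le C(d_KD_1)^{1/2}W^{3/8}$. By Proposition 2.8 and integration by parts,
$$D_1\le C\delta\le C\int_{\mathbb R}|\Delta F(u)|\,du\le C(d_KD_1)^{1/2},$$
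so that $D_1\le Cd_K$.

Finally, $1-2\mathbb P(Z\le0)=\Pi\mathcal M_1(0;\eta)$, and $\mathcal M_1(0;\eta)$ is smooth and positive near $\eta_0$. Using (2.12) once more,
$$|\Delta\Pi|\le C\big(d_K+|\Pi||\Delta\mathcal M_1(0)|\big)\le C(d_K+D_1)\le Cd_K.\qquad\square$$

*Proof of Corollary 2.5.* Choose $\hat\vartheta$ from a countable dense subset of $\mathcal K$ so that it minimises the Kolmogorov distance to the empirical distribution to within $1/N$. Take $\tilde\vartheta=\hat\vartheta$. The Dvoretzky–Kiefer–Wolfowitz inequality and Theorem 2.4 give $\mathbb E_\vartheta D\le CN^{-1/2}$. This proves the upper bounds in part 1.

By (2.12), $|\Delta v|^2\le2D$. Hence $|\Delta x|$, $|\Delta y|$ and $|\Delta\lambda|$ are at most $CD^{1/2}$. The larger and the smaller of $|r_1|,|r_2|$ equal
$$\tfrac12\big(\sqrt{w+2|\Pi|}\pm\sqrt{w-2|\Pi|}\big),$$
so they also change by at most $CD^{1/2}$.

Next put $\zeta=r_1+\mathrm ir_2$, so that $\zeta^2=v+2\mathrm i\Pi$. By (2.12),
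$$(w+\tilde w)\,|\zeta-\tilde\zeta|\,|\zeta+\tilde\zeta|\le8D.$$
By the parallelogram law, $(w+\tilde w)^{1/2}$ lies between $|\zeta-\tilde\zeta|$ and $|\zeta+\tilde\zeta|$. The smaller of these two numbers is therefore at most $\min\{(8D)^{1/4},8Dw^{-3/2}\}$. Jensen's inequality now gives (2.4) and the upper bounds in parts 2 and 3.

For the lower bounds we use Le Cam's two-point method [13, Chapter 2]. If two points of $\mathcal K$ satisfy $d_H\le1/(2\sqrt N)$, then their $N$-fold product laws are within total variation distance $1/2$, and so
$$\mathcal R_N(T)\ge\|\Delta T\|/4.\tag{2.14}$$
Fix $m,n,\tau$ at their values at the given interior point, and let $c$ be small.

The pair $\mathbf r=(r,0)$, $\tilde{\mathbf r}=(0,r)$ has $D=2r^4$ and $|\Delta\log\lambda|=(m+n+2)r^2$. Taking $r=cN^{-1/8}$ gives the lower bounds for $|r_1|$, $|r_2|$ and $\lambda$.

The pair $\mathbf r=(r,r)$, $\tilde{\mathbf r}=(0,0)$ has $D=3r^2$. Taking $r=cN^{-1/4}$ gives the lower bounds for the maximum, the minimum, $r_1^2+r_2^2$ and $r_1r_2$. Neither of these pairs changes $m$ or $n$.

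The bounds for $m$ and $n$ follow on changing that parameter alone by $cN^{-1/2}$. $\square$

### 2.3 Products of variance-gamma ratios

The balanced model is a product of $p$ independent VG ratios with common shapes $(m,n)$. The factors on each side can be recovered only up to order. We therefore let $\mathbf r_1^*$ and $\mathbf r_2^*$ be the increasing rearrangements of $(|r_{1i}|)_{i\le p}$ and $(|r_{2i}|)_{i\le p}$.

**Theorem 2.9.** *Fix $p\geq1$. Let $\mathcal K$ be a compact parameter set for the balanced model, with an interior point at which all $2p$ skewnesses vanish. Then, as $N\to\infty$,*
$$\mathcal R_N(m)\asymp\mathcal R_N(n)\asymp N^{-1/2},\qquad\mathcal R_N(\lambda)\asymp N^{-1/(2p+2)},$$
$$\mathcal R_N(\mathbf r_1^*)\asymp\mathcal R_N(\mathbf r_2^*)\asymp N^{-1/(4p+4)}.$$

*Proof.* Choose $\hat\vartheta\in\mathcal K$ to minimise, to within $1/N$, the $L^2(0,1)$ distance between $\mathcal M(\mathrm it)$ and $N^{-1}\sum_{l=1}^N|Z_l|^{\mathrm it}$. The latter has variance at most $1/N$, so $\mathbb E\delta\le CN^{-1/2}$. By Proposition 2.8, $\mathbb ED_0\le CN^{-1/2}$.

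We claim that increasingly ordered $x,\tilde x\in[0,1]^p$ satisfy
$$\max_i|x_i-\tilde x_i|^{p+1}\le C\sum_{k=2}^{p+1}|\Delta S_k(x)|.\tag{2.15}$$
Let $\nu(t)=\#\{i:x_i>t\}-\#\{i:\tilde x_i>t\}$, so that $\Delta S_k(x)=k\int_0^1t^{k-1}\nu(t)\,dt$. This integer-valued function vanishes outside $[0,1]$ and has total variation at most $2p$. It therefore changes sign at most $p-1$ times. Choose a polynomial $Q(t)=\pm\prod_l(t-t_l)$, of degree at most $p-1$ and with all $t_l\in[0,1]$, such that $Q\nu\ge0$.

On the open interval $I$ between $x_i$ and $\tilde x_i$ we have $|\nu|\ge1$. At least half of $I$ lies at distance at least $|I|/(4p)$ from every root of $tQ(t)$. Hence
$$c|I|^{p+1}\le\int_0^1tQ(t)\nu(t)\,dt\le C\sum_{k=2}^{p+1}|\Delta S_k(x)|,$$
which proves (2.15).

Applying (2.15) to $x$ and to $y$ gives $\|\Delta x\|+\|\Delta y\|\le CD_0^{1/(p+1)}$. Therefore $|\Delta\lambda|\le CD_0^{1/(p+1)}$ and $\|\Delta\mathbf r_j^*\|\le CD_0^{1/(2p+2)}$ for $j=1,2$. The upper bounds follow by Jensen's inequality.

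For the lower bounds, choose distinct points $\xi,\chi$ of $\{0<t_1<\cdots<t_p\}$ with $S_k(\xi)=S_k(\chi)$ for $2\le k\le p$. They exist by the implicit function theorem, since $(S_2,\ldots,S_p)$ has rank $p-1$ on this open subset of $\mathbb R^p$. By Newton's identities, $S_1(\xi)\ne S_1(\chi)$.

Fix $m,n,\tau$ at their values at the interior point. For small $h>0$, take all skewnesses positive, with
$$(x,y)=(h\xi,h\chi),\qquad(\tilde x,\tilde y)=(h\chi,h\xi).$$
Then $\Delta w=0$. For each imaginary $s$, formula (2.8) gives
$$\Delta\log\mathcal M(s)=\sum_{k\ge2}h^k\big(S_k(\xi)-S_k(\chi)\big)\big(P_{k,m}(s)-P_{k,n}(-s)\big)=O(h^{p+1}).$$
By (2.6), the $h$-derivatives of $\Delta g_0$ of order at most $p$ vanish at $h=0$. Taylor's theorem and Lemma 2.7 give $|\Delta g_0|\le Ch^{p+1}W^{3/4}$. Also, $\Pi=\tilde\Pi=O(h^p)$ and $|\Delta g_1|\le ChW^{3/4}$. Thus $d_H\le Ch^{p+1}$ by (2.5).

On the other hand, $|\Delta\lambda|\asymp h$ and $\|\Delta\mathbf r_j^*\|\asymp h^{1/2}$. Taking $h=cN^{-1/(2p+2)}$ in (2.14) gives the lower bounds for $\lambda$ and $\mathbf r_j^*$. For $m$ and $n$, change that parameter alone by $cN^{-1/2}$ and use Lemma 2.7. $\square$

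### 2.4 Ratio of products of correlated normal random variables

Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent bivariate normal vectors with zero means, unit variances and correlations $\rho_1,\rho_2$. The PDF of $Z=U_1V_1/(U_2V_2)$ was obtained in [5]. By [3],
$$U_iV_i\sim\mathrm{VG}\Big(0,\frac1{1-\rho_i^2},\frac{\rho_i}{1-\rho_i^2},0\Big).\tag{2.16}$$
This model has no free shape or scale parameter, yet the slowest rate of Corollary 2.5 persists.

**Corollary 2.10.** *Fix $0<\rho_*<1$ and restrict the correlations to $[-\rho_*,\rho_*]^2$. Then*
$$d_K\asymp d_{TV}\asymp d_H\asymp|\Delta(\rho_1^2+\rho_2^2)|+|\Delta(\rho_1\rho_2)|+|\Delta(\rho_1^4-\rho_2^4)|,$$
*and $\mathcal R_N(|\rho_1|)\asymp\mathcal R_N(|\rho_2|)\asymp N^{-1/8}$. As $\rho\to0$, the laws with correlations $(\rho,0)$ and $(0,\rho)$ satisfy*
$$d_H^2\sim\frac{\rho^8}{36}\int_{\mathbb R}\frac{g'''(u)^2}{g(u)}\,du,\qquad g(u)=\frac{2u}{\pi^2\sinh u}.\tag{2.17}$$

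*Proof.* By (2.16), $m=n=0$, $r_i=\rho_i$ and $\tau=\varphi(x)-\varphi(y)$, where $\varphi(x)=x+\log(1-x)$. Since $\varphi'(x)=-x/(1-x)$, we have $|\Delta\tau|\le C(|\Delta(x^2)|+|\Delta(y^2)|)$. The numbers $x^2$ and $y^2$ equal $\frac12(w^2-2\Pi^2\pm wv)$, so the term $|\Delta\tau|$ may be dropped from $D$. The first assertion now follows from Theorem 2.4. The rates follow as in Corollary 2.5, using the pair $(\rho,0)$, $(0,\rho)$ for the lower bound.

For the correlations $(\rho,0)$, put $h=\rho^2$. Expanding (2.2) gives
$$\mathcal M(s)=\sec^2\Big(\frac{\pi s}2\Big)\exp\Big(\frac{hs^2}2+\frac{h^2(2s^2-2s^3-s^4)}{12}+O(h^3)\Big).$$
For $(0,\rho)$, replace $s$ by $-s$. Hence
$$\Delta\mathcal M(s)=-\tfrac13h^2s^3\sec^2(\pi s/2)+O(h^3).$$
Now $\int e^{su}g(u)\,du=\sec^2(\pi s/2)$. By (2.6), Lemma 2.7 and Taylor's theorem, $h^{-2}\Delta g_0\to g'''/3$ pointwise, and $|h^{-2}\Delta g_0|\le CW^{3/4}$. Both laws have $\Pi=0$, so
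$$d_H^2=\int_{\mathbb R}\frac{(\Delta g_0)^2}{(\sqrt{g_0}+\sqrt{\tilde g_0})^2}\,du.$$
Since $g_0\ge cW^{5/4}$, dominated convergence yields (2.17). $\square$

## Appendix A. Special functions

The following standard facts can be found in, or follow directly from, Chapters 10 and 15 of [15].

For $\operatorname{Re}z>0$ and $m\in\mathbb C$, the *modified Bessel function of the second kind* is
$$K_m(z)=\int_0^\infty e^{-z\cosh t}\cosh(mt)\,dt.$$
It satisfies
$$|K_m(z)|\le K_{\operatorname{Re}m}(\operatorname{Re}z),\qquad K_\nu(t)=\begin{cases}O(t^{-|\nu|-\varepsilon}),&t\downarrow0,\\O(e^{-t}),&t\to\infty,\end{cases}\tag{A.1}$$
for every $\varepsilon>0$, locally uniformly in real $\nu$.

The *Gaussian hypergeometric function* is ${}_2F_1(a,b;c;x)=\sum_{k\ge0}\frac{(a)_k(b)_k}{(c)_k\,k!}x^k$ for $|x|<1$, continued analytically to $\mathbb C\setminus[1,\infty)$. Here $(a)_k=a(a+1)\cdots(a+k-1)$. The Pfaff and Euler transformations are
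$${}_2F_1(a,b;c;x)=(1-x)^{-a}\,{}_2F_1\Big(a,c-b;c;\frac x{x-1}\Big)=(1-x)^{c-a-b}\,{}_2F_1(c-a,c-b;c;x).\tag{A.2}$$
By the hypergeometric differential equation, $F(t)={}_2F_1(\frac{\sigma+\kappa}2,\frac{\sigma-\kappa}2;\frac12;-\sinh^2t)$ solves
$$F''+2\sigma\tanh(t)F'=(\kappa^2-\sigma^2)F.$$
Consequently, $\psi=(\cosh t)^\sigma F$ solves
$$\psi''=\big(\kappa^2-\sigma(\sigma-1)\operatorname{sech}^2t\big)\psi.\tag{A.3}$$

## References

[1] Chen, J. Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** (1995), 221–233.

[2] Fischer, A., Gaunt, R. E. and Sarantsev, A. The variance-gamma distribution: a review. *Stat. Sci.* **40** (2025), 235–258.

[3] Gaunt, R. E. A note on the distribution of the product of zero mean correlated normal random variables. *Stat. Neerl.* **73** (2019), 176–179.

[4] Gaunt, R. E. On the moments of the variance-gamma distribution. *Stat. Probabil. Lett.* **201** (2023), Art. 109884.

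[5] Gaunt, R. E. and Li, S. The variance-gamma ratio distribution. arXiv:2302.12581, 2023.

[6] Gaunt, R. E., Li, S. and Sutcliffe, H. L. The variance-gamma product distribution. arXiv:2501.08753, 2025.

[7] Gaunt, R. E. and Sutcliffe, H. L. The distribution of the ratio of products of independent zero mean normal random variables. arXiv:2601.12997, 2026.

[8] Hallin, M. and Ley, C. Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. *Bernoulli* **20** (2014), 1432–1453.

[9] Heinrich, P. and Kahn, J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** (2018), 2844–2870.

[10] Lagarias, J. C. The Schrödinger operator with Morse potential on the right half-line. *Commun. Number Theory Phys.* **3** (2009), 323–361.

[11] Nadarajah, S. and Kotz, S. The Bessel ratio distribution. *C. R. Math.* **343** (2006), 531–534.

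[12] Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. Likelihood-based inference with singular information matrix. *Bernoulli* **6** (2000), 243–284.

[13] Tsybakov, A. B. *Introduction to Nonparametric Estimation.* Springer, 2009.

[14] Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** (2020), 1981–2007.

[15] Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W. *NIST Handbook of Mathematical Functions.* Cambridge University Press, 2010.
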